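# Supervisory Output Prediction by Reinforcement Learning: Finite-Time Bounds and the Exact Condition for Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online output prediction requires choosing among prediction models while the system is running. Chasparis and Natschläger proposed a two-level reinforcement scheme for this task, with step size $\epsilon$ and perturbation probability $\lambda$. They proved that it concentrates near the best partition and models when $\lambda$ is small and fixed and $\epsilon\to0$. This paper gives finite-time bounds for the same scheme that hold for all parameter values and initial strategies. The bounds allow dependent, non-convergent performances, and they imply the original theorem without two of its three assumptions. We then show that the scheme converges in every environment with a persistent performance margin *if and only if* $\lambda\to0$ and $\epsilon\log(1/\lambda)\to0$. In particular, the two limits cannot be exchanged. When the best selection is unique, the error is of order $\lambda$, and it is reached after order $\log(1/\lambda)/(\lambda\min\{\epsilon,\lambda\})$ steps. Both orders are sharp. We finally compute the leading constant of the long-run performance loss.

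## 1 Introduction

Predictors for bilinear systems, such as the thermal dynamics of a building, often have to be selected online, because operating conditions drift and the data cannot be designed in advance. The supervisory scheme of Chasparis and Natschläger [1] combines a) a learning automaton that selects a *partition* of the input domain, and b) learning automata that select a *model* for each subset of that partition. Its convergence theorem [1, Theorem 1] assumes that mean performances converge, that their limits are distinct, and that the best selection is unique. For small fixed $\lambda$, the fraction of time spent within $\delta(\lambda)$ of the best selection then tends to one as $\epsilon\to0$ and time grows. The radius $\delta(\lambda)$ vanishes with $\lambda$ at an unspecified rate.

An implementation fixes both parameters and runs for a finite time. Two questions therefore remain: a) *How must $\epsilon$ and $\lambda$ be related for the scheme to succeed?* and b) *How accurate is it, and how soon?*

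We answer both without modifying the scheme. *We derive non-asymptotic bounds with sharp orders, and we identify exactly the parameter regimes in which convergence is guaranteed.*

The underlying perturbed automata were introduced in [2]. The closest later work [3,4] studies them in strategic-form games, with fixed or noisy utilities, by letting $\lambda\to0$ at a fixed step size. Hierarchies of automata were analyzed for small step sizes in [5,6]; see [7] for a recent account. Finite-time results exist for related single-level bandit rules [8,9], and for constant-step stochastic approximation under stability conditions on the limiting dynamics [10]. The present setting differs in that a) a lower-level automaton learns only while its partition is in use, and b) the estimates must remain valid as the perturbation vanishes. To our knowledge, neither finite-time bounds nor a joint-limit criterion were available for this scheme.

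Several ingredients have precedents. Averaging over windows is standard in stochastic approximation [11]. Exponential test functions were used for linear reinforcement by Norman [12] and for general drift conditions by Hajek [13]. Our margin condition is a window version of the gap condition in [14]. Starvation of a rarely selected learner is a known obstacle to combining bandit algorithms [15], and orders of limits have been studied in evolutionary games [16,17].

Section 2 sets up the problem and Section 3 recalls the scheme. Section 4 states the results, Section 5 proves them, and Section 6 concludes.

*Notation:*

- For a probability vector $\mathbf u$ with $K$ entries, $\mathbf u[i]$ is its $i$th entry and $\mathbf u[G]\doteq\sum_{i\in G}\mathbf u[i]$.
- Its perturbed version is $\tilde{\mathbf u}[i]\doteq(1-\lambda)\mathbf u[i]+\lambda/K$.
- $\Delta X_k\doteq X_{k+1}-X_k$, and $\mathbb I$ denotes an indicator.
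- $\mathbb E_k$ is conditional expectation given $\mathfrak F_k$, the past before step $k$.
- $c$ and $C$ are positive constants that may change from line to line.

## 2 Framework & Objective

### 2.1 Framework

An *architecture* consists of a set $\mathcal P$ of $P\ge2$ partitions, the finite collection $\mathcal A(p)$ of subsets of each partition $p$, and a set $\mathcal M$ of $M\ge2$ models.

Let $r_{p\alpha,k}(i)\ge0$ be the performance that model $i$ would attain on subset $\alpha\in\mathcal A(p)$ at step $k$. In [1] this is an inverse mean squared prediction error. A partition with model profile $\mathbf S=(S_\alpha)_\alpha$ has performance
$$R_k(p,\mathbf S)\doteq\sum_{\alpha\in\mathcal A(p)}r_{p\alpha,k}(S_\alpha).$$
As in the analysis of [1], performances are uniformly bounded. Absorbing the bound into the step size, we assume
$$\sum_{\alpha\in\mathcal A(p)}\max_i r_{p\alpha,k}(i)\le1\qquad\text{for all }p,k. \tag{1}$$
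An *environment* is a rule that generates these arrays. It may depend on the whole past, including earlier selections and training. Given $\mathfrak F_k$, the array of step $k$ is independent of the random draws made at step $k$.

### 2.2 Motivation: neglected partitions

A partition that has fallen out of favor is selected with probability of order $\lambda$. If it has also lost its best model, that model is tried with probability of order $\lambda^2$. This slowdown does not appear in the differential equation of [1], where all model strategies evolve on the same clock.

### 2.3 Objective

Fix a *target*, meaning nonempty sets $\mathcal P^*\subseteq\mathcal P$ and $\mathcal M^*_{p\alpha}\subseteq\mathcal M$. The scheme keeps a probability vector $\mathbf w_k$ over partitions and probability vectors $\mathbf v_{p\alpha,k}$ over models. Our objective is to control
$$d_k\doteq\max\Big\{1-\mathbf w_k[\mathcal P^*],\ \max_{p,\alpha}\big(1-\mathbf v_{p\alpha,k}[\mathcal M^*_{p\alpha}]\big)\Big\}.$$
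When all target sets are singletons, $d_k$ is equivalent, up to constants, to the Euclidean distance from the pure strategy pair $(\mathbf v^*,\mathbf w^*)$ of [1].

## 3 Switching Supervisory Online Prediction

### 3.1 Joint model & partition selection

Let $\epsilon\in(0,1]$ and $\lambda\in(0,1)$. The strategies at step $k$ are $\mathfrak F_k$-measurable, and their initial values are arbitrary. Algorithm 3 of [1] repeats the following steps.

> 1. (***selection***) Draw $p_k$ from $\tilde{\mathbf w}_k$. For each $\alpha\in\mathcal A(p_k)$, independently draw $S_{\alpha,k}$ from $\tilde{\mathbf v}_{p_k\alpha,k}$. Call the resulting profile $\mathbf S_k$.
> 2. (***evaluation***) Observe the performances of the selected models.
> 3. (***update***) With $\mathbf e_i$ denoting a unit vector, set
> $$\Delta\mathbf w_k=\epsilon\,R_k(p_k,\mathbf S_k)\,(\mathbf e_{p_k}-\mathbf w_k),$$
> $$\Delta\mathbf v_{p_k\alpha,k}=\epsilon\,r_{p_k\alpha,k}(S_{\alpha,k})\,(\mathbf e_{S_{\alpha,k}}-\mathbf v_{p_k\alpha,k}).$$
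> The model strategies of all other partitions are unchanged.

### 3.2 Illustration

The following environment supplies all our lower bounds. There are two models, $S^+$ and $S^-$. Partition 1 has one subset and partition 2 has two. Let $\rho\doteq10^{-6}$ and $\eta\in(0,\rho]$, and let $I_k$ be i.i.d. Bernoulli variables with mean $\rho(1+6\eta)$. The performances are:

| | $S^+$ | $S^-$ |
|---|---|---|
| partition 1 | $(\rho+I_k)/2$ | $\rho$ |
| each subset of partition 2 | $\rho(1+2\eta)/2$ | $\rho(1+\eta)/2$ |

Partition 2 always has total performance in $[\rho(1+\eta),\rho(1+2\eta)]$. Partition 1 has mean performance $\rho(1+3\eta)$ with $S^+$ and $\rho$ with $S^-$. The unique best selection, which we take as the target, is thus partition 1 together with $S^+$ in every subset. Performances are strictly positive, and all three assumptions of [1] hold.

The noise in $S^+$ occasionally causes partition 1 to lose this model. Partition 2 then takes over, and the loss is slow to repair.

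## 4 Convergence Analysis

### 4.1 Assumptions

Fix a window length $n\ge1$ and a margin $\gamma\in(0,1]$. For a process $X$, write
$$\langle X\rangle_j\doteq\frac1n\sum_{k=jn}^{(j+1)n-1}\mathbb E_{jn}X_k .$$

**Definition 1 (Regular window).** Window $j$ is *regular* if:

- (H1) $\langle r_{p\alpha}(i)-r_{p\alpha}(i')\rangle_j\ge\gamma$ for all $p,\alpha$, all $i\in\mathcal M^*_{p\alpha}$ and all $i'\notin\mathcal M^*_{p\alpha}$;
- (H2) $\langle R(p,\mathbf S)-R(p',\mathbf S')\rangle_j\ge\gamma$ for all $p\in\mathcal P^*$, all $p'\notin\mathcal P^*$ and all profiles $\mathbf S,\mathbf S'$ of target models.

Let $\beta_j$ be the probability that window $j$ is not regular, and let $\beta\doteq\sup_j\beta_j$.

The finite-time theorem needs no assumption on $\beta$, which simply enters the bound. For joint limits in $(\epsilon,\lambda)$ we use the following condition.

**Assumption 1 (Persistent margin).** There are $n$ and $\gamma$, independent of $\epsilon$ and $\lambda$, for which $\beta_j\to0$ as $j\to\infty$.

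This assumption does not require mean performances to converge. With the maximizers of the long-run means as target, it holds whenever the conditional means $\mathbb E_kr_{p\alpha,k}(i)$ converge in probability to fixed constants. It also holds for periodic performances and for performances driven by an exogenous irreducible finite Markov chain.

### 4.2 Convergence

Set
$$h\doteq n\epsilon,\qquad \nu\doteq\lambda\min\{\epsilon,\lambda/n\},\qquad \chi\doteq\lambda+\epsilon\log(1/\lambda).$$

**Theorem 1 (Finite-time convergence).** *There are $c,C>0$, depending only on $\gamma$ and the architecture, such that the following holds for all $n,\epsilon,\lambda$, all initial strategies and all $k\ge0$. Define*
$$\mathcal E_k\doteq C\lambda^{-C}\big(\beta+e^{-c/h}+e^{-c\nu k}\big).$$

*(a) For every $\delta\ge C\lambda$,*
$$\mathbb P[d_k>\delta]\le C\lambda^{-1}e^{-c\delta/h}+\mathcal E_k .$$

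*(b) If $|\mathcal P^*|=1$, then for every $\delta\ge C\lambda$,*
$$\mathbb P[d_k>\delta]\le Ce^{-c\delta/h}+\mathcal E_k,\qquad \mathbb E\,d_k\le C\lambda+\mathcal E_k .$$

*(c) Suppose that almost surely only finitely many windows are irregular. Then $\limsup_T\frac1T\sum_{k<T}\mathbb I_{d_k>\delta}$ almost surely obeys the respective tail bound, with the terms $\beta$ and $e^{-c\nu k}$ deleted.*

The theorems of this section are proved in Section 5.

Since the initial strategies are arbitrary, Theorem 1 can be restarted at any window. It therefore also bounds the recovery after a change of target. For the same reason, $\beta$ may be replaced by $\limsup_j\beta_j$ when $k\to\infty$.

**Corollary 1 (Mean asymptotic performance).** *Fix $\lambda$. Suppose there are constants $r_{p\alpha,\infty}(i)$ and window lengths $n=n_\epsilon$, with $\epsilon n_\epsilon\to0$, such that for all $p,\alpha,i$,*
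$$\lim_{\epsilon\to0}\limsup_{j\to\infty}\mathbb E\big|\langle r_{p\alpha}(i)\rangle_j-r_{p\alpha,\infty}(i)\big|=0. \tag{2}$$
*Let $\mathcal M^*_{p\alpha}$ be the set of maximizers of $r_{p\alpha,\infty}$, and $\mathcal P^*$ the set of maximizers of $\sum_\alpha\max_ir_{p\alpha,\infty}(i)$. Then*
$$\lim_{\epsilon\to0}\limsup_{k\to\infty}\mathbb P[d_k>C\lambda]=0,$$
*where $C$ depends only on the architecture and the limits $r_{p\alpha,\infty}$.*

*Proof.* Let $\gamma$ be half the smallest limiting gap between a target and a non-target choice. If there is no such pair, then $d_k\equiv0$. By (2) and Markov's inequality, $\limsup_j\beta_j\to0$ as $\epsilon\to0$. Since also $h\to0$, Theorem 1(a) gives the claim. ∎

This recovers [1, Theorem 1] with $\delta(\lambda)=O(\lambda)$, and without assuming distinct performances or a unique best selection.

Condition (2) follows from the first assumption of [1] when its limit is taken jointly in the window length and position, as in the averaging conditions of [11]. This reading is necessary. The iterated limit displayed in [1] would, for deterministic performances, express only Cesàro convergence. That allows arbitrarily long periods of reversed ranking, which a constant-step scheme follows.

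**Theorem 2 (Exact condition for convergence).** *For a sequence of parameters $(\epsilon_N,\lambda_N)$, the following are equivalent:*

*(i) For every architecture, every environment and target satisfying Assumption 1, and all initial strategies,*
$$\lim_{N\to\infty}\limsup_{k\to\infty}\mathbb E\,d_k=0 .$$

*(ii) $\lambda_N\to0$ and $\epsilon_N\log(1/\lambda_N)\to0$.*

*Moreover, suppose that $\lambda_N\to0$ but (ii) fails, and let $\iota>0$. Then there is an i.i.d. environment with positive performances, satisfying all assumptions of [1], in which the expected long-run frequency of the best partition is below $\iota$ for infinitely many $N$, from every initial state.*

Thus $\lambda=\epsilon^{100}$ and $\lambda=e^{-1/\sqrt\epsilon}$ always succeed as $\epsilon\to0$. For any $\kappa>0$, the choice $\lambda=e^{-\kappa/\epsilon}$ can make the scheme almost never use the best partition.

### 4.3 Sharpness

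**Theorem 3 (Long-run loss).** *Let Assumption 1 hold with singleton target sets, corresponding to a selection $(p^*,\mathbf S^*)$. There are $c,C>0$, depending only on $n$, $\gamma$ and the architecture, such that $\chi\le c$ implies*
$$\limsup_{T\to\infty}\left|\,1-\frac{\sum_{k<T}\mathbb E R_k(p_k,\mathbf S_k)}{\sum_{k<T}\mathbb E R_k(p^*,\mathbf S^*)}-\lambda\Big(2-\frac1M-\frac1P\Big)\right|\le C\lambda\chi .$$

Throughout the regime of Theorem 2, the relative loss is therefore asymptotic to $\lambda(2-1/M-1/P)$, whatever the performance gaps. This is a two-level counterpart of Haldane's mutation-load principle [18].

**Theorem 4 (Lower bounds).** *In the environment of Section 3.2, where $n=1$ and $\beta=0$, there are $c,C>0$ depending only on $\eta$ such that:*

*(a) $\limsup_k\mathbb E\,d_k\ge c\lambda$ for all $\epsilon$ and $\lambda$;*

*(b) if $\epsilon,\lambda\le c$ and $0<\delta\le1/2$, then $\limsup_k\mathbb P[d_k>\delta]\ge c\lambda^2e^{-C\delta/\epsilon}$;*

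*(c) if $\chi\le c$, then from some initial state $\mathbb E\,d_k\ge\sqrt\lambda/4$ for all $k\le c\nu^{-1}\log(1/\lambda)$.*

### 4.4 Discussion

Suppose that $n$ is fixed, $\beta=0$, $|\mathcal P^*|=1$ and $\chi$ is small. Theorem 1 gives an error of order $\lambda$ after order $\nu^{-1}\log(1/\lambda)$ steps, and a tail exponent of order $\delta/\epsilon$ for fixed $\delta$. By Theorem 4, none of these three orders can be improved.

The restriction on $\epsilon\log(1/\lambda)$ is caused by the hierarchy. For an automaton that is updated at every step, with all windows regular, inequality (10) below gives a long-run error $O(\lambda+h)$ with no relation between the parameters.

## 5 Technical Derivation

### 5.1 Drift of a single strategy vector

In Sections 5.1 and 5.2 we assume
$$\lambda\le\gamma^2/4000,\qquad h\le\gamma^2/4000. \tag{3}$$
Otherwise Theorem 1 is trivial for large $C$, since $C\lambda\ge1$ or $Ce^{-c/h}\ge1$.

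Call $\mathbf w$ and each $\mathbf v_{p\alpha}$ a *unit*. Fix a unit $\mathbf u_k$ with $K$ actions and target set $G$. We may assume $|G|<K$, since otherwise the unit contributes nothing to $d_k$. Define
$$\sigma_k\doteq\tilde{\mathbf u}_k,\quad x_k\doteq\mathbf u_k[G],\quad z_k\doteq1-x_k,\quad s_k\doteq\sigma_k[G],\quad D_k\doteq x_k(1-s_k)+\frac{\lambda|G|}K .$$
Let $q_k$ be the conditional probability that the unit acts at step $k$. It equals $1$ for the partition unit, and $\tilde{\mathbf w}_k[p]\ge\lambda/P$ for a model unit of partition $p$.

Let $m_k(i)\in[0,1]$ be the conditional mean reward of action $i$. For a model unit, $m_k(i)=\mathbb E_kr_{p\alpha,k}(i)$. For the partition unit, $m_k(p)=\sum_{\alpha,i}\tilde{\mathbf v}_{p\alpha,k}[i]\,\mathbb E_kr_{p\alpha,k}(i)$. Window $j$ is *favorable* for the unit if
$$\langle m(i)-m(i')\rangle_j\ge\gamma/2\qquad\text{for all }i\in G,\ i'\notin G .$$

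We omit the index $k$ when it is clear. From $s=(1-\lambda)x+\lambda|G|/K$ we obtain
$$\max\{sz,\ s(1-s),\ x(1-s)\}\le D,\qquad s\ge\max\{x/2,\ (x+\lambda)/K\}. \tag{4}$$
The update rule and (4) give
$$\mathbb E_k\Delta x=\epsilon q\Big(z\sum_{i\in G}\sigma[i]m(i)-x\sum_{i'\notin G}\sigma[i']m(i')\Big),\qquad \mathbb E_k|\Delta x|\le2\epsilon qD. \tag{5}$$

The first proposition averages over a window with a *relative* error. This keeps it useful when $q$ and $x$ are much smaller than $\epsilon$.

**Proposition 1 (Window averaging).** *For $k=jn$,*
$$\mathbb E_k|x_{k+n}-x_k|\le4hq(D+\lambda x). \tag{6}$$
*If window $j$ is favorable, then also*
$$\mathbb E_k[x_{k+n}-x_k]\ge hq\big(\tfrac\gamma4D-2\lambda x\big). \tag{7}$$

*Proof.* For $i\in G$,
$$z\sigma[i]=(1-s)\mathbf u[i]+\frac\lambda K-\frac\lambda K\big(x+(K-|G|)\mathbf u[i]\big).$$
The subtracted terms sum to $\lambda x$ over $i\in G$. Hence (5) yields
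$$\mathbb E_k\Delta x\ge\epsilon q\Big(\sum_{i\in G,\,i'\notin G}\mathbf u[i]\sigma[i']\big(m(i)-m(i')\big)+\frac\lambda K\sum_{i\in G}m(i)-\lambda x\Big).$$
Write the right side as $\epsilon\,\mathbf Y_k\cdot\mathbf g_k$, where $\mathbf Y=q\mathbf y$ and
$$\mathbf y\doteq\Big((\mathbf u[i]\sigma[i'])_{i\in G,i'\notin G},\ (\lambda/K)_{i\in G},\ \lambda x\Big).$$
The entries of $\mathbf g_k$ lie in $[-1,1]$, and $\|\mathbf Y\|_1=q(D+\lambda x)$.

We claim that $\mathbb E_k\|\Delta\mathbf Y_k\|_1\le8\epsilon\|\mathbf Y_k\|_1$ at every step. For every action $i$,
$$\mathbb E_k|\Delta\sigma[i]|\le(1-\lambda)\epsilon q\big(\sigma[i]+\mathbf u[i]\big)\le2\epsilon q\sigma[i].$$
Applied to the partition unit, this also gives $\mathbb E_k|\Delta q|\le2\epsilon q$. Next,
$$\|\Delta\mathbf y\|_1\le(1-s_{k+1})\sum_{i\in G}|\Delta\mathbf u[i]|+x\sum_{i'\notin G}|\Delta\sigma[i']|+\lambda|\Delta x|.$$
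The first term is at most $2\epsilon(1-s)$ when a target action is played, and at most $\epsilon x$ when another action is played. These events have probabilities $qs$ and $q(1-s)$. By (4) and (5), the three terms have conditional means at most $3\epsilon qD$, $2\epsilon qD$ and $\epsilon qD$. The claim follows from $\|\Delta\mathbf Y\|_1\le|\Delta q|\,\|\mathbf y\|_1+\|\Delta\mathbf y\|_1$.

Iterating the claim gives, for $k\le l\le k+n$,
$$\mathbb E_k\|\mathbf Y_l-\mathbf Y_k\|_1\le\big((1+8\epsilon)^n-1\big)\|\mathbf Y_k\|_1\le16h\|\mathbf Y_k\|_1 .$$
Summing the second bound in (5) over the window now proves (6).

In a favorable window, $\langle m(i)\rangle_j\ge\gamma/2$ for $i\in G$, because rewards are nonnegative. Replacing each $\mathbf Y_l$ by $\mathbf Y_k$, we get
$$\mathbb E_k[x_{k+n}-x_k]\ge hq\big(\tfrac\gamma2D-\lambda x-16h(D+\lambda x)\big).$$
By (3), this implies (7). ∎

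Set $a\doteq\gamma/64$, $\mu\doteq\lambda+4h/a$ and $\delta_0\doteq96\lambda/\gamma$. By (3), $\mu\le1$ and $4\delta_0\le\gamma/8$. For $t\ge0$ define
$$\phi_t(z)\doteq\frac{\min\{1,e^{a(z-t)/(2h)}\}}{(1-z+\mu)^2},\qquad V_t(z)\doteq\int_0^z\phi_t(u)\,du,\qquad \psi_t\doteq\min\{1,e^{a(\delta_0-t)/(2h)}\}.$$
The numerator of $\phi_t$ is nondecreasing and equals one for $z\ge t$. Therefore, for $z\in[0,1]$ and $x=1-z$,
$$\frac{z-t}4\le V_t(z)\le\min\big\{\mu^{-1},\ \phi_t(z)\,z\,(x+\mu)\big\}. \tag{8}$$

**Proposition 2 (Drift inequality).** *Let $k=jn$ and $c_1\doteq\gamma/(16K)$. Let $\mathcal B_j$ be the event that window $j$ is not favorable. Then*
$$\mathbb E_kV_t(z_{k+n})-V_t(z_k)\le h\Big(-c_1q\,\frac{x+\lambda}{x+\mu}\,V_t(z_k)+12\lambda q\psi_t+2\mu^{-2}\,\mathbb I_{\mathcal B_j}\Big). \tag{9}$$

*Proof.* Write $z'=z_{k+n}$, so that $|z'-z|\le h$. On $\mathcal B_j$, the inequality follows from $\phi_t\le\mu^{-2}$ and $V_t\le\mu^{-1}$.

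Suppose the window is favorable. The function $\log\phi_t$ is Lipschitz with constant $a/(2h)+2/\mu\le a/h$. Since $e^a-1\le2a$,
$$V_t(z')-V_t(z)\le\phi_t(z)\big(z'-z+2a|z'-z|\big).$$
By (6) and (7), the conditional mean of the right side is at most
$$-hq\,\phi_t(z)\big(\tfrac\gamma8D-3\lambda x\big).$$
If $z>\delta_0$, then (4) gives $\gamma D/16\ge\gamma xz/32\ge3\lambda x$. If $z\le\delta_0$, then $\phi_t(z)\le4\psi_t$. In both cases the drift is at most $-\frac\gamma{16}hq\,\phi_t(z)D+12h\lambda q\psi_t$. Finally, by (4) and (8),
$$\phi_t(z)D\ge\frac{\phi_t(z)\,z\,(x+\lambda)}K\ge\frac{x+\lambda}{K(x+\mu)}V_t(z).\qquad∎$$

Note that $(x+\lambda)/(x+\mu)\ge\lambda/\mu$. If $q\equiv1$ and every window is favorable, iterating (9) with $t=0$ and using (8) gives
$$\mathbb E z_{jn}\le C\mu+4\mu^{-1}e^{-c_1h\lambda j/\mu}. \tag{10}$$

Call a nonnegative sequence $\xi_j$ *negligible* if
$$\xi_j\le C\lambda^{-C}\big(\beta+e^{-c/h}+e^{-c\nu nj}\big)$$
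for some constants depending only on $\gamma$ and the architecture. Sums of negligible sequences are negligible, as are their multiples by fixed powers of $1/\lambda$. Below, $\xi_j$ denotes a negligible sequence that may change from line to line.

We use the following fact. Suppose that $0\le A_0\le1/\lambda$, $B\ge0$ and
$$A_{j+1}\le(1-\kappa)A_j+\kappa B+h\xi_j,\qquad ch\lambda^2/\mu\le\kappa\le1/2. \tag{11}$$
Then $A_j\le B+\xi_j$. Indeed,
$$A_j\le B+(1-\kappa)^jA_0+h\sum_{i<j}(1-\kappa)^{j-1-i}\xi_i .$$
Here $\kappa\ge c\nu n$ and $h/\kappa\le C\lambda^{-2}$. Splitting the sum at $i=j/2$ shows that the last two terms are negligible.

**Proposition 3 (Bounds for one unit).** *Let $\lambda/P\le\underline q\le\overline q\le1$ and $Q\doteq\overline q/\underline q$. Suppose that $\mathbb P[\mathcal B_j]$ and $\mathbb P[q_{jn}<\underline q]$ are negligible, and that $\mathbb Eq_{jn}\le\overline q+\xi_j$. Then, for $\delta\ge4\delta_0$,*
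$$\mathbb P[z_{jn}>\delta]\le CQe^{-c\delta/h}+\xi_j,\qquad \mathbb Ez_{jn}\le CQ\lambda+\xi_j .$$

*Proof.* Take expectations in (9), using $qV_t\ge\underline qV_t-\mu^{-1}\mathbb I_{q<\underline q}$. Then $A_j=\mathbb EV_t(z_{jn})$ satisfies (11) with
$$\kappa=c_1h\underline q\lambda/\mu,\qquad B=12Q\mu\psi_t/c_1 .$$
Choose $t=\delta/2$, so that $\psi_t\le e^{-a\delta/(8h)}$. By (8) and Markov's inequality,
$$\mathbb P[z_{jn}>\delta]\le CQ\,\frac\mu\delta\,e^{-a\delta/(8h)}+\xi_j ,$$
where we used $\delta\ge\lambda$ in the last term. If $\delta\ge h$, then $\mu/\delta\le C$. If $\delta<h$, the claimed tail bound is trivial for large $C$.

Since $Q\le P/\lambda$, it follows that $\mathbb P[z_{jn}>1/2]$ is negligible. For $z\le1/2$ we have $(x+\lambda)/(x+\mu)\ge1/3$. Hence $A_j=\mathbb EV_0(z_{jn})$ also satisfies (11) with $\kappa=c_1h\underline q/3$ and $B=36Q\lambda/c_1$. The mean bound follows from $z\le4V_0(z)$. ∎

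### 5.2 Proof of Theorem 1

**(A) Model units.** By (H1), a regular window is favorable for every model unit. Proposition 3 applies with $\underline q=\lambda/P$ and $\overline q=1$. It gives the tail bound of (a) for these units at times $jn$. In particular, the probability that some model unit has $z_{jn}>\gamma/8$ is negligible.

**(B) The partition unit.** Suppose that window $j$ is regular and all model units have $z_{jn}\le\gamma/8$. Let $\pi_{p\alpha}$ be $\mathbf v_{p\alpha,jn}$ conditioned on $\mathcal M^*_{p\alpha}$. For each $k$ in the window, $\tilde{\mathbf v}_{p\alpha,k}$ is within total variation distance $\lambda+h+\gamma/8\le\gamma/4$ of $\pi_{p\alpha}$. By (1),
$$\Big|m_k(p)-\sum_{\alpha,i}\pi_{p\alpha}[i]\,\mathbb E_kr_{p\alpha,k}(i)\Big|\le\gamma/4 .$$
Since $\pi_{p\alpha}$ is $\mathfrak F_{jn}$-measurable, the window average of the sum is a convex combination of the values $\langle R(p,\mathbf S)\rangle_j$ over target profiles. By (H2), the window is favorable for the partition unit.

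Thus Proposition 3 applies to this unit with $Q=1$. A union bound over the units proves (a) at times $jn$.

**(C) Model units again.** Let $\mathcal P^*=\{p^*\}$. For a model unit of $p\ne p^*$, step (B) gives $\mathbb Eq_{jn}\le C\lambda+\xi_j$. We take $\underline q=\lambda/P$ and $\overline q=\min\{1,C\lambda\}$.

For a model unit of $p^*$, we have $q_{jn}\ge1/4$ unless $\mathbf w_{jn}[p^*]<1/2$. That event has negligible probability by (B). We take $\underline q=1/4$ and $\overline q=1$.

In both cases $Q\le C$. Summing the bounds of Proposition 3 over the units proves (b) at times $jn$.

**(D) Other times.** Let $jn\le k<(j+1)n$. Each unit has $|z_k-z_{jn}|\le h$. For $\delta\ge2h$, use the tail bounds at $\delta/2$. For $\delta<2h$, they are trivial after increasing $C$. For the mean, the inequality $\mathbb E_l\Delta z_l\le\epsilon(z_l+\lambda)$ gives $\mathbb E(z_k+\lambda)\le e^h\,\mathbb E(z_{jn}+\lambda)$. Since $\nu n\le1$, replacing $jn$ by $k$ in the exponential costs only a constant factor.

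**(E) The almost-sure bound.** Fix an integer $L\ge1$. For $k\ge L$, let $k'$ be the largest multiple of $n$ not exceeding $k-L$. Let $\omega_{k'}$ be the conditional probability, given $\mathfrak F_{k'}$, that some window starting at or after $k'$ is irregular. Along multiples of $n$, this is a nonnegative supermartingale whose mean tends to zero. It therefore tends to zero almost surely.

Apply (a) or (b) from time $k'$, conditionally on an arbitrary event of positive probability in $\mathfrak F_{k'}$. This shows that $\mathbb P[d_k>\delta\mid\mathfrak F_{k'}]$ obeys the tail bound with $\omega_{k'}$ in place of $\beta$ and $L$ in place of $k$.

Along each residue class modulo $L+n$, the variables $\mathbb I_{d_k>\delta}-\mathbb P[d_k>\delta\mid\mathfrak F_{k'}]$ are bounded martingale differences. Their averages tend to zero almost surely. Letting $L\to\infty$ proves (c). ∎

### 5.3 Analysis of the illustration

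We now work in the environment of Section 3.2. The strategies form a Markov chain, and every window is regular with $n=1$ and $\gamma=\rho\eta/2$. Constants may depend on $\eta$, and $\epsilon,\lambda$ are smaller than a constant depending on $\eta$.

Let $w_k=\mathbf w_k[1]$, let $x_k=1-z_k$ be the weight of $S^+$ in partition 1, and put
$$q_k=(1-\lambda)w_k+\lambda/2,\qquad s_k=(1-\lambda)x_k+\lambda/2 .$$
Let $\Lambda_k$ count the selections of partition 1 before step $k$. For any stopping time $\tau$, we have $\mathbb E\Lambda_\tau=\mathbb E\sum_{k<\tau}q_k$. Define
$$\theta\doteq512\eta\log(2/\rho),\qquad b\doteq\eta/(8\rho),\qquad s_*\doteq\eta\rho/32 .$$
The choices of $\rho$ and $\eta$ ensure that $2\theta<b/4$ and $b\le1/8$.

Realize the model draw in partition 1 by independent uniform variables $U_k$, choosing $S^+$ exactly when $U_k<s_k$. The *frozen process* starts from the same state and uses the same randomness for all other draws, but partition 1 always yields $\rho$. Its partition weights and partition selections are independent of $(U_k)$. They agree with those of the true process until $S^+$ is first played in partition 1.

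**Proposition 4 (Loss of the best model).** *Let $f(z)\doteq(1+z/\rho)^{512\eta/\epsilon}$, so that $1\le f\le e^{\theta/\epsilon}$ on $[0,1]$. Whenever $x_k\ge2\lambda/\eta$,*
$$\mathbb E_kf(z_{k+1})-f(z_k)\ge c\lambda q_k .$$

*Proof.* The value of $z$ changes only if partition 1 is selected. Write $\mathbb E'$ for conditional expectation given this event and $\mathfrak F_k$. Using $x-s=\lambda(1/2-z)$ and $s\le x+\lambda/2$, we find
$$\mathbb E'\Delta z=\epsilon\rho\,(x-s-3\eta sz)\ge\epsilon\rho\,(\lambda/2-2\lambda z-3\eta xz).$$
The reward of $S^+$ has second moment at least $\rho/4$. Since $s\ge x/2$ and $1-s\ge z/2$,
$$\mathbb E'(\Delta z)^2\ge\epsilon^2\big((1-s)\rho^2x^2+s\rho z^2/4\big)\ge\frac{\epsilon^2\rho xz}8(4\rho x+z)\ge\frac{\epsilon^2\rho xz}{16}(z+\rho).$$
Put $H=512\eta/\epsilon\ge2$ and $u=\Delta z/(z+\rho)\ge-\epsilon$. As $(1-\epsilon)^H\ge1-512\eta\ge1/2$, Taylor's formula gives $(1+u)^H\ge1+Hu+H^2u^2/8$. Consequently,
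$$\frac{\mathbb E'f(z_{k+1})}{f(z_k)}-1\ge\frac{512\eta\rho}{z+\rho}\big(\lambda/2+z(\eta x-2\lambda)\big)\ge128\eta\rho\lambda .\qquad∎$$

**Proposition 5 (Confinement).** *Let $\zeta$ be the first time at which $w_k>1/2$ or $s_k>s_*$. There is a constant $C_1\ge1$ such that, if $w_0\le1/4$, then for every integer $L\ge0$,*
$$\mathbb E\Lambda_{L\wedge\zeta}\le C_1(w_0/\epsilon+\lambda L),\qquad \mathbb P[w_{L\wedge\zeta}>1/2]\le(1+\lambda L)e^{-b/(4\epsilon)}. \tag{12}$$
*The same holds for the frozen process, with $\zeta$ defined by $w_k>1/2$ alone.*

*Proof.* Let $F_k=e^{bw_k/\epsilon}$. Before $\zeta$, we have $q\le\min\{1/2,\,w+\lambda/2\}$. Using $e^u\le1+u+u^2$ for $|u|\le1$, together with $b\rho=\eta/8$, we get
$$\begin{aligned}
\frac{\mathbb E_kF_{k+1}}{F_k}&\le qe^{\eta(1-w)/8}+(1-q)e^{-\eta(1+\eta)w/8}+qs_*(e^b-1)\\
&\le1+\frac\eta8\Big(q-w-\eta(1-q)w+\frac\eta8(q+4w^2)+\frac\eta{16}q\Big)\\
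&\le1+\frac\eta8\Big(\lambda-\frac{\eta w}{16}\Big).
\end{aligned}$$
For the frozen process the term containing $s_*$ is absent.

Since $e^u\ge1+u$, this implies $\mathbb E_k\Delta w\le\epsilon\rho(\lambda-\eta w/16)$. Summing up to $L\wedge\zeta$ and using $q\le w+\lambda$ gives the first bound.

The drift of $F$ can be positive only when $w\le16\lambda/\eta\le1/4$. Hence $\mathbb EF_{L\wedge\zeta}\le(1+\lambda L)e^{b/(4\epsilon)}$. Markov's inequality gives the second bound. ∎

**Proposition 6 (Trapping).** *As $\epsilon\to0$, uniformly over $0<\lambda\le e^{-3\theta/\epsilon}$ and over initial states,*
$$\limsup_{T\to\infty}\mathbb E\Lambda_T/T\to0 .$$

*Proof.* Define
$$\mathcal T\doteq\{x\le2\lambda/\eta,\ w\le1/4\},\qquad L\doteq\lceil\lambda^{-1}e^{2\theta/\epsilon}\rceil .$$
The weight $x$ cannot increase unless $S^+$ is played in partition 1. Hence, starting from $x\le2\lambda/\eta$, we have $s\le3\lambda/\eta$ up to and including the first such play.

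*Entering $\mathcal T$.* By Proposition 4 and optional stopping, the expected number of selections of partition 1 before $x\le2\lambda/\eta$ is at most $C\lambda^{-1}e^{\theta/\epsilon}$. The waiting time is almost surely finite because $q\ge\lambda/2$.

Start the frozen process at that time. Every window is favorable for its partition unit with target $\{2\}$. Since $\lambda\le\epsilon$, we have $\epsilon\le\mu\le C\epsilon$. By (10), after $L_0=\lceil C\lambda^{-1}\log(1/\epsilon)\rceil$ steps the frozen weight $w$ has mean at most $1/8$. It is then at most $1/4$ with probability at least $1/2$.

Independently, all $L_0$ variables $U_k$ in this period are at least $3\lambda/\eta$ with probability $(1-3\lambda/\eta)^{L_0}\ge\epsilon^C$. On that event, the true process has the same $w$ as the frozen one and keeps $x\le2\lambda/\eta$.

Each such attempt therefore ends in $\mathcal T$ with probability at least $\epsilon^C/2$. Repeating attempts, from any state, the expected number of selections of partition 1 before reaching $\mathcal T$ is at most
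$$2\epsilon^{-C}\big(C\lambda^{-1}e^{\theta/\epsilon}+L_0\big)=o(L).$$

*Remaining near $\mathcal T$.* Start in $\mathcal T$. By (12), the probability that $S^+$ is played in partition 1 before $L\wedge\zeta$ is at most
$$(3\lambda/\eta)\,\mathbb E\Lambda_{L\wedge\zeta}\le C\lambda(1/\epsilon+\lambda L)=o(1).$$
Without such a play, $\zeta\le L$ forces $w_\zeta>1/2$. This also has probability $o(1)$, by (12) and $2\theta<b/4$. Thus
$$\mathbb E\Lambda_L\le C_1(1/\epsilon+\lambda L)+L\,\mathbb P[\zeta\le L]=o(L).$$

*Cycles.* Let a cycle consist of waiting for $\mathcal T$ and then running $L$ further steps. By the strong Markov property, each cycle contains $o(L)$ selections of partition 1 in expectation. The first $\lceil T/L\rceil$ cycles cover the first $T$ steps, which proves the claim. ∎

### 5.4 Proof of Theorem 2

Assume (ii) and fix $\delta\in(0,1)$. Since $n$ is fixed, $\lambda_N^{-C}e^{-c\delta/(n\epsilon_N)}\to0$. Theorem 1(a), restarted at late windows, shows that $\limsup_k\mathbb P[d_k>\delta]\to0$. As $d_k\le1$ and $\delta$ is arbitrary, (i) follows.

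For the converse, use the environment of Section 3.2. For all $\epsilon$ and $\lambda$,
$$\mathbb E_k\Delta w\le\epsilon\big(1-w-\rho\lambda w/2\big).$$
Averaging over time gives
$$\limsup_k\mathbb E\,d_k\ge\limsup_k\mathbb E(1-w_k)\ge\rho\lambda/4. \tag{13}$$
Hence (i) requires $\lambda_N\to0$.

Now suppose that $\lambda_N\to0$ and that $\epsilon_N\log(1/\lambda_N)\ge\kappa>0$ along a subsequence. There are two cases.

- If $\epsilon_N\to0$ along a further subsequence, choose $\eta$ so that $3\theta\le\kappa$. Proposition 6 then applies.
- Otherwise $\epsilon_N$ is bounded away from zero on the subsequence. Fix $\eta$ and multiply all performances by a small constant $\vartheta>0$. This replaces $\epsilon_N$ by $\vartheta\epsilon_N\le\vartheta$. Eventually $\lambda_N\le e^{-3\theta/(\vartheta\epsilon_N)}$, so Proposition 6 applies again.

In either case the expected long-run frequency of partition 1 is below $\iota$ for infinitely many $N$. Since $q_k\ge(1-\lambda)w_k$ and $d_k\ge1-w_k$, statement (i) fails. ∎

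### 5.5 Proof of Theorem 3

For small $\chi$, Theorem 1(b) gives $\limsup_k\mathbb E\,d_k\le C\lambda$. For a sufficiently large constant $C'$, it also gives $\limsup_k\mathbb P[d_k>C'\chi]\le C\lambda^2$. Hence
$$\limsup_k\mathbb E(d_k+\lambda)^2\le C\lambda\chi. \tag{14}$$

For a unit with target action $i^*$, define its loss $\ell_k\doteq m_k(i^*)-\sum_i\sigma_k[i]m_k(i)$. Then $|\ell_k|\le d_k+\lambda$, and (5) becomes
$$\mathbb E_k\Delta x=\epsilon q\big(x\ell_k+\lambda(1/K-x)\,m_k(i^*)\big).$$
Consider the partition unit and the model units of $p^*$. For each of them, both $q$ and $x$ are $1-O(d_k+\lambda)$. Thus
$$\ell_k=\lambda(1-1/K)\,m_k(i^*)+\epsilon^{-1}\mathbb E_k\Delta x+O\big((d_k+\lambda)^2\big). \tag{15}$$

Write $R_k^*=R_k(p^*,\mathbf S^*)$. The losses of these units sum exactly to $\mathbb E_k[R_k^*-R_k(p_k,\mathbf S_k)]$. The values $m_k(i^*)$ of the model units sum to $\mathbb E_kR_k^*$. For the partition unit, $m_k(p^*)=\mathbb E_kR_k^*+O(d_k+\lambda)$.

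Sum (15) over these units and over $k<T$, and take expectations. The increments telescope, so (14) gives
$$\limsup_T\frac1T\Big|\sum_{k<T}\mathbb E\Big[R_k^*-R_k(p_k,\mathbf S_k)-\lambda\Big(2-\frac1M-\frac1P\Big)R_k^*\Big]\Big|\le C\lambda\chi .$$
By (H2) and $\beta_j\to0$, we have $\liminf_T\frac1T\sum_{k<T}\mathbb ER_k^*\ge\gamma$. Dividing by this average completes the proof. ∎

### 5.6 Proof of Theorem 4

Part (a) is (13).

For (b), consider the bounded process $f(\min\{z_k,\delta+\epsilon\})$. When $z_k\le\delta$, Proposition 4 and $q_k\ge\lambda/2$ show that its drift is at least $c\lambda^2$. Otherwise its drift is at least $-f(\delta+\epsilon)\ge-Ce^{C\delta/\epsilon}$. The time average of its expected drift tends to zero, which proves (b).

For (c), start from $x_0=w_0=0$ and set
$$J\doteq\frac{\log(1/\lambda)}{2\min\{\epsilon,\lambda\}},\qquad L\doteq\Big\lfloor\frac J{4C_1\lambda}\Big\rfloor .$$
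For small $\chi$, we have $\epsilon\le\chi$ and $\lambda L\le\epsilon^{-1}(\epsilon^{-1}+e^{\chi/\epsilon})$. Thus (12) gives, for both the true and the frozen process,
$$\mathbb P[\Lambda_{L\wedge\zeta}>J]\le1/4,\qquad \mathbb P[w_{L\wedge\zeta}>1/2]\le1/8. \tag{16}$$

*Case $\lambda\le\epsilon$.* With probability at least $1/2$, the frozen process keeps $w\le1/2$ through time $L$ and selects partition 1 at most $J$ times. Given such a path, the probability that $U_k\ge\lambda/2$ at all these selections is at least $(1-\lambda/2)^J\ge\sqrt\lambda$. On this event $x$ stays at zero, and the true process follows the frozen one.

*Case $\lambda>\epsilon$.* When partition 1 is selected, $s$ can increase only if $S^+$ is drawn, which has probability $s$. The increase is at most $\epsilon$. Hence $s_k(1+\epsilon)^{-\Lambda_k}$ is a nonnegative supermartingale starting at $\lambda/2$. By the maximal inequality,
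$$\mathbb P[\exists k:\ s_k>s_*,\ \Lambda_k\le J]\le\frac{\lambda e^{\epsilon J}}{2s_*}=\frac{\sqrt\lambda}{2s_*}\le\frac18 .$$
Together with (16), this gives $\mathbb P[\zeta>L]\ge1/2$.

In both cases, $w_k\le1/2$ for all $k\le L$ with probability at least $\sqrt\lambda/2$. Since $d_k\ge1-w_k$, part (c) follows. ∎

## 6 Conclusions and Future Work

We established finite-time bounds for the supervisory prediction scheme of [1] and showed that convergence in all environments with a persistent margin is equivalent to $\lambda+\epsilon\log(1/\lambda)\to0$. In this regime, and for a unique best selection, we determined a) the worst-case orders of the error, the tail exponent and the recovery time, and b) the leading constant of the performance loss.

The criterion concerns the whole class of environments, and a particular environment may tolerate a smaller $\lambda$. We have not determined this environment-dependent threshold, nor the best dependence of the bounds on the margin, the window length and the architecture.
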